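\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf Learning Kalman Filters over Undirected Networks:\\
A Dichotomy for Receding-Horizon Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Receding-horizon policy gradient (RHPG) learns a Kalman filter by solving one least-squares problem per time step. We study it on a connected undirected sensor network, where each node combines its own measurement with the latest estimates in its neighborhood. We prove that, with exact stage solutions, the error covariances converge for every stable, stationary linear-Gaussian plant if and only if the network is complete. On complete networks the convergence is exponential in every state dimension. On every other network, including the three-node path, it fails for an open set of three-dimensional plants. The same dichotomy holds for the unbiased minimum-variance distributed filter, where convergence extends to all jointly detectable plants and failure occurs in dimension two. Sample complexity splits along the same line. For stable plants whose measurement matrices have full column rank, $\tilde{O}(\epsilon^{-2})$ zeroth-order queries learn the horizon-$N$ gains on a complete network, uniformly in $N$. On every other network, there is a compact family of such plants on which any algorithm needs $\Omega(2^N/N)$ rollouts to learn these gains to a fixed accuracy.
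\end{abstract}

\section{Introduction}

Policy gradient (PG) methods are well understood for state-feedback linear-quadratic control \cite{fazel}, and there are extensions to decentralized control \cite{li,furieri}. Filters are harder to learn, because the policy is itself a dynamical system and the cost can have suboptimal stationary points \cite{umenberger}. Zhang, Hu and Ba\c{s}ar \cite{zhb} proposed receding-horizon PG (RHPG) as a way around this difficulty; see also \cite{zmbb}. RHPG moves forward in time. At each stage it freezes the earlier gains and fits the current ones by minimizing a convex quadratic. Its analysis rests on the convergence of the Riccati recursion, and its authors suggest that the method should carry over to many other settings with little change.

Decentralized estimation is a natural test of that suggestion. Every node of a sensor network can run the same procedure, with its neighbors' estimates as additional regressors. The stage problems remain convex, and no node needs to know the plant, the topology, or the correlations among its neighbors' errors. The question is whether anything takes the place of Riccati convergence.

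The underlying recursion is older than RHPG. Choosing weights to minimize the next error covariance is an established design for distributed Kalman filters \cite{alriksson,mourikis}, and it serves as a reference for fixed-gain designs \cite{rego}. On a complete network it is track-to-track fusion with feedback and without memory \cite{tian}. The closest convergence results come from social learning. Frongillo, Schoenebeck and Tamuz \cite{fst} proved convergence for a scalar random walk on the complete graph, and named general graphs as their long-term goal. Dasaratha, Golub and Hak \cite{dgh} proved, again for a scalar state, that a steady state exists on every graph and is unique under a symmetry condition. They report that the iteration converged in all their experiments, although it is not a contraction in the usual norms.

We identify the connected undirected networks on which the recursion converges for every stable, stationary plant: they are exactly the complete ones. For sufficiency, we show that fusing estimates which share a common prior is nonexpansive in Thompson's metric. Contraction of the ordinary Riccati map in invariant metrics is classical \cite{bougerol,leelim}. Our fusion map, however, subtracts a loss term from the information matrix, and we control it by a reflection argument. For necessity, we show that any induced three-node path lets a small plant reproduce, approximately, the interval map $u\mapsto\lambda(1-1/u)^2$, whatever the rest of the network looks like. This map has an attracting cycle of period three for one value of $\lambda$ and depends sensitively on $\lambda$ elsewhere. The two mechanisms also give the upper and lower bounds on sample complexity.

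\subsection{Notations}
For a matrix, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the semidefinite order. All random vectors are centered and jointly Gaussian. For them we write $\langle a,b\rangle=\E[a^\top b]$ and $\|a\|^2=\langle a,a\rangle$, so that conditional expectations are orthogonal projections. For $F,F'\succeq0$, let
\[
D(F,F')=\inf\{\mu-1:\ \mu\ge1,\ F\preceq\mu F',\ F'\preceq\mu F\}\in[0,\infty].
\]
Then $\log(1+D)$ is Thompson's metric, and $\|F-F'\|\le D(F,F')\max\{\|F\|,\|F'\|\}$ when $D$ is finite.

\section{Preliminaries}

\subsection{Kalman Filtering over a Network}
Let $G$ be a connected undirected graph on $M$ nodes. The set $\cN_i$ consists of node $i$ and its neighbors. The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+w_t,\qquad y_{i,t}=C_ix_t+v_{i,t},\qquad t\ge0,
\end{equation}
with $x_t\in\RR^n$. The vectors $x_0$, $w_t$ and $v_{i,t}$ are mutually independent, with covariances $X_0\succ0$, $W\succ0$ and $V_i\succ0$. We write $J_i=C_i^\top V_i^{-1}C_i$ and $\bar J=M^{-1}\sum_iJ_i$. A plant is called
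\begin{itemize}
\item \emph{stable} if $\rho(A)<1$ and $X_0$ is the stationary covariance $X=AXA^\top+W$;
\item \emph{regular} if it is stable and every $C_i$ has full column rank;
\item \emph{jointly detectable} if $(C,A)$ is detectable, where $C$ stacks the $C_i$.
\end{itemize}
Starting from $\hat x_{i,-1}=0$, node $i$ runs the filter
\begin{equation}\label{eq:filter}
\hat x_{i,t}=\sum_{j\in\cN_i}A_{ij,t}\,\hat x_{j,t-1}+B_{i,t}\,y_{i,t}.
\end{equation}
We let the estimate use the current measurement. For invertible $A$, exchanging the one-step predictions $A\hat x_{i,t}$ considered in \cite{zhb} conveys the same information.

We treat two parametrizations. \emph{Free} gains are unconstrained, as in \cite{zhb}. \emph{Unbiased} gains satisfy $\sum_jA_{ij,t}+B_{i,t}C_iA=A$, as in \cite{fst,dgh,rego}. Imposing this constraint requires knowledge of the model.

\subsection{The Stage Problem}
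At stage $t$, all earlier gains are frozen and node $i$ solves
\begin{equation}\label{eq:stage}
\min_{K}\ \cJ_{i,t}(K):=\|x_t-\hat x_{i,t}\|^2,\qquad K=\big[(A_{ij,t})_{j\in\cN_i}\ \ B_{i,t}\big].
\end{equation}
At $t=0$ only $B_{i,0}$ is optimized. Let $\mathcal D_{i,t}$ be the list $(\hat x_{j,t})_{j\in\cN_i}$ for free gains, and the list $(\hat x_{j,t}-\hat x_{i,t})_{j\in\cN_i}$ for unbiased gains. In both cases, the feasible estimates at stage $t+1$ are $A\hat x_{i,t}$ plus an arbitrary linear function of $\mathcal D_{i,t}$ and $y_{i,t+1}-C_iA\hat x_{i,t}$. Conditioning on these two in turn shows that the minimizer consists of a fusion step and a Kalman step:
\begin{align}
\bar x_{i,t}&=\hat x_{i,t}+\E[x_t-\hat x_{i,t}\mid\mathcal D_{i,t}],\label{eq:fuse}\\
\hat x_{i,t+1}&=A\bar x_{i,t}+PC_i^\top(C_iPC_i^\top+V_i)^{-1}(y_{i,t+1}-C_iA\bar x_{i,t}),\label{eq:update}
\end{align}
where $P=\Cov(x_{t+1}-A\bar x_{i,t})$ and $\bar x_{i,-1}=0$.

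We call this recursion \emph{exact RHPG}. We say that it \emph{converges} if the joint covariance of the errors $(x_t-\hat x_{i,t})_{i\le M}$ has a limit. For a regular plant each $\hat x_{i,t}$ contains an invertible multiple of $v_{i,t}$, so the optimal gains are unique. We denote the collection of these gains at stage $t$ by $K_t^*$.

\section{Receding-Horizon Policy Gradient over Networks}

\subsection{Dynamic Programming on Complete and Incomplete Networks}
Our first theorem plays the role that Riccati convergence plays for a single sensor.

\begin{theorem}\label{thm:complete}
Let $G$ be complete. Exact RHPG converges exponentially fast in each of the following cases:
\begin{enumerate}
\item[(a)] the gains are free and the plant is stable;
\item[(b)] the gains are unbiased and the plant is jointly detectable.
\end{enumerate}
In case (b), the limit does not depend on $X_0$.
\end{theorem}

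The proof is in \S\ref{app:complete}. The matrix $A$ may be singular, and no single node needs to be able to observe the state. The second theorem shows that no edge of the complete graph can be spared.

\begin{theorem}\label{thm:incomplete}
Let $G$ be connected and not complete. Take $n=3$ for free gains and $n=2$ for unbiased gains. There is a nonempty open set of parameters $(A,W,\{C_i,V_i\})$, with $C_i\in\RR^{n\times n}$, that define regular plants on which exact RHPG does not converge. At some node, neither the mean-square error nor the gains have a limit.
\end{theorem}

We describe the mechanism in \S\ref{sec:example} and give the proof in \S\ref{app:incomplete}.

\subsection{Algorithm Design}
The model-free algorithm uses free gains and the two-point oracle of \cite{zhb}. One \emph{query} by node $i$ at stage $t$ simulates a fresh trajectory under the frozen gains. It returns the realized squared errors $\hat\cJ(K\pm\varsigma Z)$ of that node for two candidate gains. Here $\varsigma>0$ is arbitrary, and $Z$ is uniform on the unit Frobenius sphere.

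\medskip
\noindent\textbf{Algorithm 1 (networked RHPG).} For $t=0,\dots,N$, every node does the following.
\begin{enumerate}
\item Starting from $K=0$, make $T$ updates, with a new query and a stepsize $\eta_k$ for the $k$-th:
\begin{equation}\label{eq:pg}
K\leftarrow K-\eta_k\,\frac{\dim K}{2\varsigma}\big[\hat\cJ(K+\varsigma Z)-\hat\cJ(K-\varsigma Z)\big]Z.
\end{equation}
\item Perform step 1 independently $L$ times, and freeze the entrywise median of the results.
\end{enumerate}
Let $\tilde K_t$ collect the frozen gains of stage $t$. The output is $\tilde K_N$.

\subsection{Bias of Inexact Stage Solutions}
An error made at one stage changes every later stage problem. On a complete network, these errors do not build up.

\begin{theorem}\label{thm:bias}
Let $G$ be complete, let the gains be free, and fix a compact set of regular plants. There are constants $c,\eta_0>0$ and $\varrho<1$ with the following properties for every plant in the set. The exact gains have a limit $K^*_\infty$, and $\|K_t^*-K_\infty^*\|\le c\varrho^t$ for $t\ge1$. Suppose that each $\tilde K_t$ is within $\eta\le\eta_0$ of the minimizer of \eqref{eq:stage} given $\tilde K_0,\dots,\tilde K_{t-1}$. Then
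\[
\|\tilde K_t-K_t^*\|\le c\eta\qquad\text{for all }t,
\]
and the regressors of every stage problem have covariance between $c^{-1}I$ and $cI$.
\end{theorem}

The proof is in \S\ref{app:bias}.

\section{Convergence and Sample Complexity}
We now ask how much data is needed to compute the horizon-$N$ gains $K_N^*$. A \emph{rollout} is an independent trajectory of \eqref{eq:plant} on $0\le t\le N$, with all states and measurements revealed. One rollout suffices to answer any query, so a lower bound on rollouts is also a lower bound on queries.

\begin{theorem}\label{thm:sample}
\begin{enumerate}
\item[(a)] Let $G$ be complete, let the gains be free, and fix a compact set of regular plants. Let $\epsilon,\delta\in(0,1/2)$. There is $N_\epsilon=O(\log\epsilon^{-1})$ such that, for every $1\le N\le\infty$, Algorithm 1 with horizon $\min\{N,N_\epsilon\}$ and suitable $T,L,\eta_k$ returns gains within $\epsilon$ of $K_N^*$ with probability at least $1-\delta$. The number of queries is
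\[
O\big(\epsilon^{-2}N_\epsilon\log(N_\epsilon/\delta)\big).
\]
The constants and the tuning depend on the compact set, and not on the plant within it or on $N$.
\item[(b)] Let $G$ be connected and not complete, and let the gains be free or unbiased. There are a compact one-parameter family of regular plants with $n\le3$ and constants $\epsilon_0,c_0>0$ such that the following holds for all $N\ge4$. Any algorithm that, for every plant in the family, returns gains within $\epsilon_0$ of $K_N^*$ with probability at least $2/3$ needs a budget of at least $c_0\,2^N/N$ rollouts.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{app:sample}. Theorems \ref{thm:complete}, \ref{thm:incomplete} and \ref{thm:sample} combine into one statement.

\begin{corollary}
For a connected undirected graph $G$, the following are equivalent.
\begin{enumerate}
\item $G$ is complete.
\item Exact RHPG with free gains converges for every stable plant.
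\item Exact RHPG with unbiased gains converges for every jointly detectable plant.
\item On every compact set of regular plants and for every fixed accuracy, the free gains $K_N^*$ can be learned with probability $2/3$ from a number of rollouts polynomial in $N$.
\end{enumerate}
\end{corollary}

\section{An Example with Three Sensors}\label{sec:example}
Consider the path $q-p-r$. Suppose that all three estimates contain the same piece of old information. A node that combines the estimates of $p$ and $q$ overweights this piece. The estimate of $r$ can then help in two ways. With a positive weight it adds a new measurement, and with a negative weight it corrects the overweighting. The second use is called anti-imitation in \cite{dgh}.

At one level of uncertainty about the shared piece, the two effects cancel. Node $p$ then ignores $r$ and agrees with $q$. Near that level, the variance of their disagreement is quadratic in the deviation from it. We choose the plant so that this disagreement sets the uncertainty about the next shared piece.

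For unbiased gains the plant has $A=\left[\begin{smallmatrix}0&0\\ \kappa&0\end{smallmatrix}\right]$ and weak sensors. By Lemma \ref{lem:reduction} below, the rescaled variance $u$ of the disagreement follows, up to an arbitrarily small error per step,
\[
u\ \longmapsto\ \frac{\lambda(1-u)^2}{\big(u+\nu(1-u)/2\big)\big(u+\nu(1-u)\big)},\qquad \nu=10^{-3},\quad\lambda=\nu^3\kappa^2/2 .
\]
For $\lambda=1$, the orbit of $0$ under this map is approximately $2\cdot10^{6},\ 1.0015,\ 2\cdot10^{-6},\ 2\cdot10^{6},\dots$ The weight that $p$ gives to $r$ therefore takes both signs in every three consecutive steps.

\section{Discussion and Future Directions}
Convex stage problems are not enough to make receding-horizon learning converge. On a complete network all nodes form the same prior, and the proof of Theorem \ref{thm:complete} depends on this. When two neighbors hear different sets of nodes, a suitable plant turns their disagreement into a feedback signal.

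The results have three limitations. First, Theorems \ref{thm:incomplete} and \ref{thm:sample}(b) are worst-case statements. Their plants have weak and very unequal sensors, and the oscillation of the mean-square error is small relative to its size. Second, Theorem \ref{thm:sample} concerns the gains that RHPG defines. It does not rule out learning a good filter by another method, and the limit on a complete network need not be the centralized Kalman filter. Third, the sample upper bound assumes regular plants, which makes every stage problem strongly convex.

It would be useful to remove the regularity assumption, to classify directed networks, and to find conditions on the plant that restore convergence on a given sparse network.

\section{Conclusion}
Among connected undirected networks, exact RHPG converges for all stable plants precisely on the complete ones. For regular plants, the same condition separates a horizon-independent $\tilde O(\epsilon^{-2})$ sample complexity from a worst case that is exponential in the horizon.

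\appendix

\section{Proof of Theorem \ref{thm:complete}}\label{app:complete}

\subsection{The fusion map}
For $\Gamma\succeq0$, take independent vectors $\xi_0,\xi_1,\dots,\xi_M$ with covariances $\Gamma,J_1,\dots,J_M$. Define
\begin{equation}\label{eq:F}
h_i=\xi_0+\xi_i,\qquad z=\xi_0+\sum_{i=1}^M\xi_i,\qquad \hat z=\E[z\mid h_1,\dots,h_M],\qquad\cF(\Gamma)=\Cov\hat z .
\end{equation}

\begin{lemma}\label{lem:fusion}
For all $\Gamma,\Gamma'\succeq0$,
\[
\Gamma+\bar J\preceq\cF(\Gamma)\preceq\Gamma+M\bar J,\qquad D\big(\cF(\Gamma),\cF(\Gamma')\big)\le D(\Gamma,\Gamma').
\]
\end{lemma}

\begin{proof}
We have $\E[\hat zh_i^\top]=\E[zh_i^\top]=\Gamma+J_i=\Cov h_i$. Hence $\hat z-h_i$ is independent of $h_i$, and $\Gamma+J_i\preceq\cF(\Gamma)\preceq\Cov z$. Averaging over $i$ gives the first claim.

For the second claim, assume first that every $J_i\succ0$. Then $\cF$ is smooth, and $\hat z=\sum_i\Lambda_ih_i$ for unique matrices $\Lambda_i$. With $\Lambda=\sum_i\Lambda_i$,
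\[
\cF(\Gamma)=\Gamma+\sum_iJ_i-(I-\Lambda)\Gamma(I-\Lambda)^\top-\sum_i(I-\Lambda_i)J_i(I-\Lambda_i)^\top .
\]
By the normal equations, the right side is stationary in the $\Lambda_i$. The derivative of $\cF$ in a direction $E$ is therefore
\begin{equation}\label{eq:dF}
d\cF[E]=E-(I-\Lambda)E(I-\Lambda)^\top=\tfrac12\big[\Lambda E(2I-\Lambda)^\top+(2I-\Lambda)E\Lambda^\top\big].
\end{equation}
The vector $\hat z=h_1+(\hat z-h_1)$ and its reflection $h_1-(\hat z-h_1)$ both have covariance $\cF(\Gamma)$. Their coefficients on $\xi_0$ are $\Lambda$ and $2I-\Lambda$. It follows that
\begin{equation}\label{eq:reflect}
\Lambda\Gamma\Lambda^\top\preceq\cF(\Gamma),\qquad(2I-\Lambda)\Gamma(2I-\Lambda)^\top\preceq\cF(\Gamma).
\end{equation}
If $-\ell\Gamma\preceq E\preceq\ell\Gamma$, then $|a^\top Eb|\le\ell(a^\top\Gamma a)^{1/2}(b^\top\Gamma b)^{1/2}$ for all $a,b$. Combining this with \eqref{eq:dF} and \eqref{eq:reflect} gives
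\begin{equation}\label{eq:local}
|a^\top d\cF[E]\,a|\le\ell\,a^\top\cF(\Gamma)a\qquad\text{for all }a\in\RR^n.
\end{equation}
Now let $\ell=\log(1+D(\Gamma,\Gamma'))$ be finite. We can write $\Gamma'=\Gamma^{1/2}e^{H}\Gamma^{1/2}$ with $H$ symmetric and $\|H\|\le\ell$. The path $\Gamma_s=\Gamma^{1/2}e^{sH}\Gamma^{1/2}$ satisfies $-\ell\Gamma_s\preceq\dot\Gamma_s\preceq\ell\Gamma_s$. Integrating \eqref{eq:local} over $s\in[0,1]$ yields $e^{-\ell}\cF(\Gamma)\preceq\cF(\Gamma')\preceq e^{\ell}\cF(\Gamma)$.

For general $J_i\succeq0$, the identity $z=\sum_ih_i-(M-1)\xi_0$ gives
\[
\cF(\Gamma)=\Gamma+\sum_iJ_i-(M-1)^2\Cov(\xi_0\mid h_1,\dots,h_M).
\]
Replacing each $J_i$ by $J_i+sI$ adds independent noise to $h_i$. This increases the conditional covariance by at most $O(s)$, as one sees by keeping the estimator of $\xi_0$ fixed. The inequality thus passes to the limit $s\downarrow0$.
\end{proof}

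\subsection{Reduction to one matrix recursion}
On a complete network, all nodes compute the same fused estimate $\bar x_t$. Let $\Theta=X^{-1}$ in case (a) and $\Theta=0$ in case (b). Put
\[
P_t=\Cov(x_t-A\bar x_{t-1}),\qquad\Gamma_t=P_t^{-1}-\Theta,\qquad\xi_0=P_t^{-1}A\bar x_{t-1}-\Gamma_tx_t,\qquad\xi_i=C_i^\top V_i^{-1}v_{i,t}.
\]
In case (b), $\xi_0=P_t^{-1}(A\bar x_{t-1}-x_t)$ has covariance $\Gamma_t$. In case (a), $A\bar x_{t-1}$ is a conditional expectation of $x_t$, and $P_t^{-1}(X-P_t)=\Gamma_tX$. Hence $\xi_0$ is independent of $x_t$, and its covariance is $\Gamma_tXP_t^{-1}-\Gamma_tX\Gamma_t=\Gamma_t$. In both cases the $\xi$'s are as in \eqref{eq:F}, and the information form of \eqref{eq:update} reads
\begin{equation}\label{eq:info}
(\Theta+\Gamma_t+J_i)\,\hat x_{i,t}=(\Gamma_t+J_i)\,x_t+h_i .
\end{equation}
In particular, the joint error covariance is a smooth function of $\Gamma_t$.

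We claim that $\Cov(x_t-\bar x_t)=(\Theta+F_t)^{-1}$, where $F_t=\cF(\Gamma_t)$. Let $h$ stack the $h_i$. In case (a), the estimates are equivalent to the observation $\E[hz^\top]x_t+h$, with $h$ independent of $x_t$. Its information matrix is $\E[zh^\top](\Cov h)^{+}\E[hz^\top]=F_t$. In case (b), the errors of the unbiased combinations of the $\hat x_{i,t}$ are the linear functions $e$ of $h$ that satisfy $\E[ez^\top]=I$. The vector $F_t^{-1}\hat z$ is one of them, and $e-F_t^{-1}\hat z$ is independent of $\hat z$ for every other one. So it is optimal, and the claim holds. We arrive at
\begin{equation}\label{eq:rec}
F_t=\cF(\Gamma_t),\qquad\Gamma_{t+1}=\cP(F_t):=\big(A(\Theta+F_t)^{-1}A^\top+W\big)^{-1}-\Theta .
\end{equation}

\subsection{Case (a)}
Let $U=X^{-1}+A^\top W^{-1}A$. Since $\cP(0)=0$, the matrix inversion lemma gives
\[
\cP(F)=W^{-1}A\big[U^{-1}-(U+F)^{-1}\big]A^\top W^{-1}.
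\]
Thus $\cP$ is monotone and bounded. The bracket equals $U^{-1/2}\phi(U^{-1/2}FU^{-1/2})U^{-1/2}$, where $\phi(s)=s/(1+s)$. For $\mu\ge1$,
\[
\phi(\mu s)=\Big(1+\frac{\mu-1}{1+\mu s}\Big)\phi(s).
\]
One consequence is $\cP(\mu F)\preceq\mu\cP(F)$. For another, suppose that the nonzero eigenvalues of $U^{-1/2}FU^{-1/2}$ and $U^{-1/2}F'U^{-1/2}$ are at least $b>0$. Monotonicity and Lemma \ref{lem:fusion} then give
\begin{equation}\label{eq:contract}
D\big(\cF(\cP(F)),\cF(\cP(F'))\big)\le D\big(\cP(F),\cP(F')\big)\le\frac{D(F,F')}{1+b}.
\end{equation}

Define $\underline F_{-1}=0$ and $\underline F_t=\cP(\underline F_{t-1})+\bar J$. This sequence is nondecreasing and bounded, so its range is constant from some time $t_1$ on. We have $\Gamma_0=0$. Induction with Lemma \ref{lem:fusion} and $\cP(MF)\preceq M\cP(F)$ gives
\[
\underline F_t\preceq F_t\preceq M\underline F_t .
\]
For $t\ge t_1$, the $F_t$ therefore share one range, and their nonzero eigenvalues are bounded above and away from zero. So $D(F_t,F_{t+1})$ is finite, and by \eqref{eq:contract} it decays geometrically. Hence $F_t$ and $\Gamma_t$ converge exponentially.

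\subsection{Case (b)}
By Lemma \ref{lem:fusion}, $P_{t+1}\preceq A(P_t^{-1}+\bar J)^{-1}A^\top+W$. The right side is the monotone Riccati map of the centralized filter with every $V_i$ multiplied by $M$. Its iterates are bounded when $(C,A)$ is detectable \cite[Ch.~4]{anderson}, so $P_t$ is bounded.

Take two solutions $P_t,P_t'$, and write $P_{t+1}=Y_t+W$ and $P'_{t+1}=Y'_t+W$. Choose $b$ with $Y_t,Y_t'\preceq bW$ for all $t$. Inversion preserves $D$, and congruence does not increase it. By Lemma \ref{lem:fusion}, $D(Y_t,Y_t')\le D(P_t,P_t')$. For $0\preceq Y\preceq bW$ and $\mu\ge1$,
\[
\mu Y+W\preceq\Big(1+\frac{b(\mu-1)}{1+b}\Big)(Y+W).
\]
Therefore $D(P_{t+1},P'_{t+1})\le\frac b{1+b}D(P_t,P'_t)$. The choice $P_t'=P_{t+1}$ proves exponential convergence to a limit that is at least $W$. An arbitrary $P_0'\succ0$ shows that the limit does not depend on $X_0$. \qed

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}
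All constants in this proof are uniform over the compact set of plants. Let $\Psi(\Gamma)$ be the covariance of $(x_t,\hat x_{1,t},\dots,\hat x_{M,t})$ determined by \eqref{eq:info} with $\Gamma_t=\Gamma$. It is positive definite, because every $J_i\succ0$. The matrices $\Psi(\Gamma)$ with $0\preceq\Gamma\preceq W^{-1}$ thus have a compact neighborhood $\mathcal U$ of positive definite matrices. On $\mathcal U$, the next optimal gains and the matrix $\Cov(x_t\mid\hat x_{1,t},\dots,\hat x_{M,t})^{-1}-X^{-1}$ are Lipschitz functions of this covariance. The covariance of the next regressors is also bounded above and below there.

For the exact recursion, $F_t\succeq\bar J\succ0$. So \eqref{eq:contract} holds from $t=0$ with a uniform $b$, and $K_t^*$ converges at a uniform geometric rate.

We mark quantities of the inexact run with tildes. Let $\tilde\Sigma_t$ be the joint covariance of the state and the estimates. Let $\tilde F_t$ be the conditional precision of $x_t$ given the estimates, minus $X^{-1}$. The derivation of \eqref{eq:info} did not use the optimality of earlier gains. Solving stage $t$ exactly would therefore produce the covariance $\Psi(\tilde\Gamma_t)$, where $\tilde\Gamma_t=\cP(\tilde F_{t-1})\preceq W^{-1}$ and $\tilde\Gamma_0=0$. By induction on $t$, for small $\eta_0$,
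\[
\tilde\Sigma_t=\Psi(\tilde\Gamma_t)+O(\eta)\in\mathcal U,\qquad\tilde F_t=\cF(\tilde\Gamma_t)+O(\eta)\succeq\bar J/2 .
\]
Let $D_t=D(\tilde F_t,F_t)$. The triangle inequality for Thompson's metric and \eqref{eq:contract} give
\[
1+D_t\le\big(1+O(\eta)\big)\Big(1+\frac{D_{t-1}}{1+b}\Big),\qquad D_0=O(\eta).
\]
For small $\eta_0$ this implies $\sup_tD_t=O(\eta)$. Hence $\tilde\Sigma_t=\Psi(\Gamma_t)+O(\eta)$. The minimizer of the next stage is then within $O(\eta)$ of $K_{t+1}^*$, and so is $\tilde K_{t+1}$. At $t=0$ the bound holds by assumption. \qed

\section{Proof of Theorem \ref{thm:incomplete}}\label{app:incomplete}

\subsection{The plant}
Since $G$ is connected and not complete, it has distinct nodes $p,q,r$ with $q,r\in\cN_p$ and $r\notin\cN_q$. For free gains let $S=\cN_p$ and $\pi_0=1/2$. For unbiased gains let $S$ be the set of all nodes and $\pi_0=0$. For $i\in\{p,q\}$, put
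\[
S_i=S\cap\cN_i,\qquad d_i=|S_i|-1\ge1,\qquad\Delta=|S_p\,\triangle\,S_q|\ge1 .
\]
Given $\lambda\in[1,3]$, set
\[
\nu=10^{-3},\qquad\beta=\frac2{1-\pi_0-\nu},\qquad\kappa=\Big(\frac{\lambda\,d_pd_q}{\nu^3\Delta}\Big)^{1/2}.
\]
Superscripts $0,1,2$ on vectors denote coordinates. For $\tau\in(0,1)$, define
\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&\kappa&0\end{bmatrix},\qquad
Q_p=\begin{bmatrix}2&0&0\\0&\beta&\beta\\0&\beta&\beta+\tau^2\end{bmatrix},\qquad
Q_j=\begin{cases}\diag(\tau^2,\beta,\tau^2),&j=q,\\ \diag(\tau^2,1,\tau^{-2}),&j\in S\setminus\{p,q\},\\ \diag(\tau^2,\tau^2,\tau^{-2}),&j\notin S.\end{cases}
\]
For unbiased gains, delete coordinate $0$ from all these matrices. Let $W=I$, and let $X$ be the stationary covariance. For $\theta>0$, take
\[
C_j=I,\qquad V_j=\theta^{-2}XQ_j^{-1}X .
\]
This is the \emph{nominal} plant. We analyze every stable plant whose matrices $A$, $W$, $C_j$ and $\theta^2V_j$ are within $\theta$ of the nominal ones. For small $\theta$, all parameters in this neighborhood define regular plants. In the formulas below, $A$ and $X$ keep their nominal values.

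Constants in $O(\theta)$ may depend on $\tau$. We write $o(1)$ for a number, or a random variable in norm, that becomes arbitrarily small when we first take $\tau$ small and then take $\theta$ small. Both kinds of bound are uniform in $t$, in $\lambda$, and over the neighborhood.

\subsection{Weak sensors}
Define
\[
s_{j,t}=\theta Q_jX^{-1}y_{j,t},\qquad z_t=\sum_{k=0}^tA^{t-k}\sum_js_{j,k},\qquad h_{j,t}=\hat x_{j,t}/\theta,\qquad\bar h_{j,t}=\bar x_{j,t}/\theta .
\]
Up to $O(\theta)$, the vector $s_{j,t}$ is a function of $v_{j,t}$ alone and has covariance $Q_j$. Let $\theta\tilde z_t$ be the conditional expectation of $x_t$ given all measurements up to time $t$.

\begin{lemma}\label{lem:weak}
For every node $j$, time $t\ge0$ and coordinate $k$,
\[
\tilde z_t=z_t+O(\theta),\qquad\|\bar h_{j,t}^k\|\le2\|\tilde z_t^k\|,\qquad h_{j,t}=A\bar h_{j,t-1}+s_{j,t}+O(\theta),\qquad B_{j,t}=O(\theta^2).
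\]
\end{lemma}

\begin{proof}
The state has bounded spectral density. The covariance of $(s_{j,k})_{j\le M,\,k\le t}$ therefore equals the block diagonal matrix of the $Q_j$, up to $O(\theta)$ in operator norm. Since $A$ is nilpotent,
\[
\theta^{-1}\E[x_ts_{j,k}^\top]=A^{t-k}Q_j+O(\theta\,2^{k-t}).
\]
The normal equations now give the first claim.

By induction in \eqref{eq:fuse}--\eqref{eq:update}, the error covariances of $\hat x_{j,t}$ and $\bar x_{j,t}$ are at most $\Cov x_t$. So $\|x_t^k-\bar x_{j,t}^k\|\le\|x_t^k\|$. By Pythagoras, $\|\tilde z_t^k-\bar h_{j,t}^k\|\le\|\tilde z_t^k\|$, which gives the second claim.

In particular $\bar x_{j,t-1}=O(\theta)$, so $P=X+O(\theta)$ in \eqref{eq:update}. Thus $B_{j,t}=\theta^2(Q_jX^{-1}+O(\theta))$. Since $\|y_{j,t}\|=O(1/\theta)$, the last two claims follow.
\end{proof}

Write $R_{j,t}=\bar h^1_{j,t}$. By the lemma, $\|R_{j,t}\|$ is bounded by a constant independent of $\tau$ once $\theta$ is small. By \eqref{eq:fuse}, $R_{j,t}$ is the point closest to $\tilde z_t^1$ in the set $h^1_{j,t}+\operatorname{span}\mathcal D_{j,t}$, where the span is taken over scalar coordinates.

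\subsection{Reduction to an interval map}
For $u\ge0$, define
\[
\psi_\lambda(u)=\frac{\lambda(1-u)^2}{\big(u+\nu(1-u)/d_p\big)\big(u+\nu(1-u)/d_q\big)},\qquad\chi(u)=\frac{\nu(1-u)}{d_pu+\nu(1-u)} .
\]
The function $\chi$ is strictly decreasing and vanishes at $1$.

\begin{lemma}\label{lem:reduction}
Let $u_t=\nu\kappa^2\|R_{p,t}-R_{q,t}\|^2$, so that $u_{-1}=0$. Then
\[
u_t=\psi_\lambda(u_{t-1})+o(1)\qquad(t\ge0).
\]
For $t\ge1$, with a constant $\cJ_0$ that does not depend on $t$,
\begin{equation}\label{eq:readout}
(A_{pr,t+1})_{21}=\kappa\chi(u_{t-1})+o(1),\qquad
\|x_{t+1}-\hat x_{p,t+1}\|^2=\cJ_0-\theta^2\big(\kappa^2d_p\,\chi(u_{t-1})+o(1)\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: coordinate $0$ and time $0$, for free gains.} Fix a node $j$. If $k\in\cN_j$, then $h^0_{k,t}=s^0_{k,t}+O(\theta)$ lies in the span of $\mathcal D_{j,t}$. If $k\notin\cN_j$, then $s_{k,t}$ is within $O(\theta)$ of a vector independent of $\mathcal D_{j,t}$. Also $z_t^0=\sum_ks^0_{k,t}$ and $\langle z_t^1,s_{k,t}^0\rangle=O(\theta)$. Hence
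\begin{equation}\label{eq:coord0}
\bar h^0_{j,t}=\sum_{k\in\cN_j}s^0_{k,t}+O(\theta),\qquad\langle R_{j,t},s^0_{k,t}\rangle=O(\theta)\quad\text{for all }k.
\end{equation}
At $t=0$ the same reasoning applies to coordinate $1$. It gives $R_{i,0}=\sum_{k\in S_i}s^1_{k,0}+o(1)$ for $i\in\{p,q\}$. So $u_0=\nu\kappa^2\Delta+o(1)=\psi_\lambda(0)+o(1)$. Since $S_q\subset S_p$ for free gains, we also obtain the case $t=0$ of
\begin{equation}\label{eq:nested}
\|R_{q,t}\|\ge1,\qquad\langle R_{p,t}-R_{q,t},R_{q,t}\rangle=o(1).
\end{equation}

\emph{Step 2: the regressors that matter.} Let $i\in\{p,q\}$. Let $t\ge1$ for free gains and $t\ge0$ for unbiased gains. Put
\[
e_j=s^1_{j,t}\ \ (j\in S),\qquad g=\kappa(R_{p,t-1}-R_{q,t-1}),\qquad
\alpha=\begin{cases}s^0_{p,t-1}&\text{(free)},\\0&\text{(unbiased)}.\end{cases}
\]
Up to $o(1)$, the variables $\alpha$ and $e_j$ are orthogonal to each other and to $R_{p,t-1}$ and $R_{q,t-1}$. For $\alpha$ this uses \eqref{eq:coord0}. The target is $\tilde z_t^1=\alpha+\sum_{j\in S}e_j+o(1)$. By Lemma \ref{lem:weak} and \eqref{eq:coord0}, node $i$ receives
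\begin{equation}\label{eq:useful}
\begin{gathered}
h^1_{j,t}=\alpha+e_j+o(1)\quad(j\in S_i),\qquad h^2_{p,t}-h^2_{q,t}=e_p+g+o(1),\\
h^2_{q,t}=\kappa R_{q,t-1}+o(1)\quad\text{(usable with free gains only)}.
\end{gathered}
\end{equation}
With unbiased gains, the coefficients of the $h^1_{j,t}$ must sum to one. After rescaling, the remaining regressors are the following, for $j\in\cN_i$:
\begin{align*}
&\tau(h^2_{j,t}-h^2_{q,t})=\tau s^2_{j,t}+o(1)&&(j\ne p,q),\\
&h^0_{j,t}/\|s^0_{j,t}\|=s^0_{j,t}/\|s^0_{j,t}\|+o(1)&&\text{(free)},\\
&h^1_{j,t}/\tau=\tau^{-1}\Big(s^1_{j,t}+\sum_{k\in\cN_j}s^0_{k,t-1}\Big)+o(1)&&\text{(free, $j\notin S$)}.
\end{align*}
In the last line $p\notin\cN_j$. Each remaining regressor has bounded norm and contains a unit-variance noise term that appears in no other. Up to $o(1)$, each is orthogonal to the target and to \eqref{eq:useful}; for the last line this again uses \eqref{eq:coord0}.

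The feasible directions in \eqref{eq:useful} are linearly independent, uniformly in $t$ and $\tau$. For unbiased gains they are $e_j-e_p$ and $e_p+g$, and they stay independent even when $g=0$. For free gains they are $\alpha+e_j$, $e_p+g$ and $R_{q,t-1}$, and it suffices that $\|R_{q,t-1}\|\ge1$. Deleting the remaining regressors therefore changes $R_{i,t}$, and its coefficients on \eqref{eq:useful}, by $o(1)$.

For free gains, $R_{q,t}$ and $R_{p,t}$ are thus within $o(1)$ of projections of one target onto nested subspaces. The smaller subspace contains $\alpha+e_q$ up to $o(1)$, so $\|R_{q,t}\|^2\ge\beta-o(1)$. This proves \eqref{eq:nested} for all $t$. The induction uses only the bound $\|R_{q,t-1}\|\ge1$, so the $o(1)$ terms do not accumulate. By \eqref{eq:nested}, $R_{q,t-1}$ is nearly orthogonal to $g$, and it can be deleted as well.

\emph{Step 3: the regression.} The quantities we need are continuous functions of a bounded Gram matrix whose regressor blocks are uniformly invertible. At the cost of $o(1)$, we may therefore assume that $\alpha$, the $e_j$ and $g$ are exactly orthogonal, with
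\[
\|e_p\|^2=\|e_q\|^2=\beta,\qquad\|e_j\|^2=1\ \ (j\ne p,q),\qquad\|g\|^2=\gamma:=u_{t-1}/\nu ,
\]
and with $\|\alpha\|^2=1/\pi_0$ for free gains. We take $\gamma>0$; the case $\gamma=0$ follows by continuity.

Set $m_j=\alpha+e_j$ and $m_*=m_p-(e_p+g)=\alpha-g$. Node $i$ chooses from the linear span (free gains) or the affine hull (unbiased gains) of $m_*$ and $(m_j)_{j\in S_i}$. Its target is
\[
\sum_{j\in S_i}m_j-d_i\alpha+\sum_{j\in S\setminus S_i}e_j ,
\]
and the last sum is orthogonal to its data. Hence $R_{i,t}=\sum_{j\in S_i}m_j-d_i\hat\alpha_i$, where $\hat\alpha_i$ is the point of the same span or hull that is closest to $\alpha$. This point is the precision-weighted average
\[
\hat\alpha_i=\Pi_i^{-1}\Big(Y+\sum_{j\in S_i\setminus\{p,q\}}m_j\Big),\qquad Y=\frac{m_p+m_q}\beta+\frac{m_*}\gamma ,
\]
where
\[
\Pi_i=\pi_0+\frac2\beta+\frac1\gamma+d_i-1=d_i+\zeta,\qquad\zeta=\frac1\gamma-\nu=\frac{\nu(1-u_{t-1})}{u_{t-1}} .
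\]
Substituting $\sum_{j\in S_i\setminus\{p,q\}}m_j=\Pi_i\hat\alpha_i-Y$ gives
\begin{equation}\label{eq:R}
R_{i,t}=m_p+m_q-Y+\zeta\hat\alpha_i .
\end{equation}
The error $\hat\alpha_i-\alpha$ has variance $1/\Pi_i$. The errors of $p$ and $q$ have covariance $\Pi_{pq}/(\Pi_p\Pi_q)$, where $\Pi_{pq}=|S_p\cap S_q|-1+\zeta$ is the precision they share. Since $\Pi_p+\Pi_q-2\Pi_{pq}=\Delta$,
\[
\|R_{p,t}-R_{q,t}\|^2=\zeta^2\|\hat\alpha_p-\hat\alpha_q\|^2=\frac{\Delta\,\zeta^2}{(d_p+\zeta)(d_q+\zeta)} .
\]
Multiplying by $\nu\kappa^2$ gives $\psi_\lambda(u_{t-1})$.

\emph{Step 4: the gain and the error.} By \eqref{eq:R}, the coefficient of $m_r$ in $R_{p,t}$ is $\zeta/\Pi_p=\chi(u_{t-1})$. For fixed $\tau$, the fusion coefficients of $p$ are bounded by Step 2, and $B_{p,t+1}=O(\theta^2)$. So \eqref{eq:update} gives the first formula in \eqref{eq:readout}.

For the second formula, Pythagoras gives
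\[
\|x_{t+1}-\hat x_{p,t+1}\|^2=\Tr\Cov x_{t+1}+\theta^2\big(\|z_{t+1}-h_{p,t+1}\|^2-\|z_{t+1}\|^2+O(\theta)\big).
\]
Here $\|z_{t+1}\|^2$ is constant up to $O(\theta)$, and
\[
z_{t+1}-h_{p,t+1}=A(z_t-\bar h_{p,t})+\sum_{j\ne p}s_{j,t+1}+O(\theta).
\]
The two terms on the right are orthogonal up to $O(\theta)$, and the second has constant norm. By \eqref{eq:coord0}, the first has squared norm $\kappa^2\|z_t^1-R_{p,t}\|^2+o(1)$. Finally, Step 3 gives
\[
\|z_t^1-R_{p,t}\|^2=|S\setminus S_p|+d_p^2/\Pi_p+o(1),\qquad d_p^2/\Pi_p=d_p\big(1-\chi(u_{t-1})\big).\qedhere
\]
\end{proof}

\subsection{Period three}
Choose $\tau$ and $\theta$ so that $|u_t-\psi_\lambda(u_{t-1})|\le0.01$ for all $t\ge0$ and $\lambda\in[1,3]$. For $u\ge1/4$ we have $|1-u|\le3u$, and so
\begin{equation}\label{eq:approx}
0.99\,\lambda(1-1/u)^2\le\psi_\lambda(u)\le1.01\,\lambda(1-1/u)^2 .
\end{equation}
For $0\le u\le0.05$ we have $\psi_\lambda(u)\ge(0.95/0.051)^2>300$. Take $\lambda=1$. Then $u_0\ge100$, and
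\[
u_t\ge100\ \Longrightarrow\ u_{t+1}\in[0.9,1.1]\ \Longrightarrow\ u_{t+2}\le0.05\ \Longrightarrow\ u_{t+3}\ge100 .
\]
Hence $\chi(u_t)\le\chi(100)<0$ infinitely often, and $\chi(u_t)\ge\chi(0.05)>0$ infinitely often. For small enough $\tau$ and $\theta$, \eqref{eq:readout} shows that neither the gains nor the mean-square error of node $p$ converge. This holds throughout the neighborhood of the nominal plant. \qed

\section{Proof of Theorem \ref{thm:sample}}\label{app:sample}

\subsection{Part (a)}
Let $c$, $\eta_0$ and $\varrho$ be as in Theorem \ref{thm:bias}. Put $\eta=\min\{\eta_0,\epsilon/(2c)\}$, and choose $N_\epsilon\ge1$ with $2c\varrho^{N_\epsilon}\le\epsilon/2$. It suffices to solve every stage to accuracy $\eta$.

Condition on this having happened at all earlier stages. The current objective of a node is $\E|x-K\varphi|^2$, where the regressor $\varphi$ is Gaussian and $c^{-1}I\preceq\Cov\varphi\preceq cI$. Its minimizer $K^\circ$ is bounded. The realized cost is quadratic in $K$, so the search direction in \eqref{eq:pg} equals $(\dim K)\Tr(Z^\top\nabla\hat\cJ(K))\,Z$ exactly. Its mean is the gradient. Gaussian fourth moments bound its second moment by $c_1(1+\|K-K^\circ\|_F^2)$ for a constant $c_1$.

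We now use the standard stochastic approximation argument \cite{nemirovski}. Let $a_k$ be the expected squared Frobenius error after $k$ updates. Then
\[
a_{k+1}\le(1-4\eta_k/c+c_1\eta_k^2)\,a_k+c_1\eta_k^2 .
\]
With $\eta_k=c/(k+k_0)$ and $k_0=\max\{4,c_1c^2/2\}$, this becomes
\[
a_{k+1}\le\Big(1-\frac2{k+k_0}\Big)a_k+\frac{c_1c^2}{(k+k_0)^2},
\]
and induction gives $a_k=O(1/(k+k_0))$. By Markov's inequality, $T=O(\eta^{-2})$ updates bring the error below any fixed multiple of $\eta$ with probability $3/4$. By Hoeffding's inequality, $L=O(\log(N_\epsilon/\delta))$ repetitions ensure that a majority succeed, except with probability $\delta/(M(N_\epsilon+1))$. In that event, each entry of the median satisfies the same bound. A union bound over nodes and stages completes the proof, with at most $M(N_\epsilon+1)TL$ queries.

\subsection{Part (b)}
Use the nominal plants of \S\ref{app:incomplete} with $\lambda\in[3/2,3]$, and with $\tau$ and $\theta$ fixed and small. These plants are regular, so every $u_t$ is a continuous function of $\lambda$. We use a covering argument in the style of \cite{liyorke}, applied in the parameter $\lambda$. Call an interval a \emph{$t$-crossing} if $u_t$ takes both values $1/4$ and $1$ on it.

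We have $u_0\ge10^6$ throughout the family. By \eqref{eq:approx}, $\lambda=3/2$ gives $u_1\in[1.47,1.53]$ and $u_2<0.2$. Likewise, $\lambda=3$ gives $u_1\ge2.95$ and $u_2>1.2$. So $[3/2,3]$ is a $2$-crossing. For every $\lambda$ in this interval, \eqref{eq:approx} also gives
\begin{equation}\label{eq:cover}
u_t=\tfrac14\ \Rightarrow\ u_{t+1}>10,\qquad u_t=1\ \Rightarrow\ u_{t+1}<\tfrac14,\qquad u_t=10\ \Rightarrow\ u_{t+1}>1 .
\end{equation}
A $t$-crossing is therefore a $(t+1)$-crossing. It also contains three points, in monotone order, at which $u_{t+1}$ equals $1/4$, $1$ and $10$. By \eqref{eq:cover}, the two intervals between these points are $(t+2)$-crossings.

For $t\ge2$, there are thus at least $2^{\lfloor(t-2)/2\rfloor}$ $t$-crossings with disjoint interiors. Taking the shortest one for $t=N-2$, we find $\lambda$ and $\lambda'$ with
\[
u_{N-2}(\lambda)=\tfrac14,\qquad u_{N-2}(\lambda')=1,\qquad|\lambda-\lambda'|^2=O(2^{-N}).
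\]
Let $\epsilon_0=\frac14\chi(1/4)\min_\lambda\kappa$. By \eqref{eq:readout}, for small $\tau$ and $\theta$, the entries $(A_{pr,N})_{21}$ of these two plants differ by more than $2\epsilon_0$.

The rest is Le Cam's two-point method \cite{tsybakov}. A successful algorithm tells the two plants apart with probability at least $2/3$ under each. The two laws of its data then have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

On the other hand, $A$, $X$ and the $V_j$ depend smoothly on $\lambda$. All covariances are uniformly positive definite, and the state is stationary. By the chain rule, one rollout contributes relative entropy $O(N|\lambda-\lambda'|^2)=O(N2^{-N})$. Hence $\Omega(2^N/N)$ rollouts are needed. \qed

\end{document}
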